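# How Private Can a Deterministic Voting Rule Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, Xia and Zikas showed that announcing the winner of a commonly-used voting rule leaks $\Theta(1/\sqrt n)$ about a vote, in the sense of *distributional differential privacy (DDP)*. We ask how much better a deterministic, monotone rule can do. For two candidates and independent votes, the optimal leakage of a neutral rule is $\Theta(\log n/n)$. Against an adversary who knows all but $k$ votes, we obtain leakage $O(\log^2n/k)$, where majority has $\Theta(1/\sqrt k)$, and we prove a lower bound of $\Omega(\log k/k)$. We also determine the tradeoff between privacy and accuracy, including its leading constant, over almost its whole range. The upper bounds extend to any fixed number of candidates, to general $(\epsilon,\delta)$, and to correlated beliefs of bounded description length. They rest on one new object: a fixed, public, *monotone* approximate vote counter whose error is distributed like fresh Laplace noise under all of these beliefs at once.

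## 1 INTRODUCTION

Differential privacy (DP) requires a random outcome, which is rarely acceptable in an election. Liu et al. [2020] therefore measured the privacy of deterministic rules by DDP [Bassily et al., 2013], in which the only randomness is the adversary's uncertainty about the votes. For i.i.d. uniform votes, they found the same leakage $\Theta(1/\sqrt n)$ for plurality, Borda, Copeland and many other rules. They proposed privacy as a criterion for designing new rules, and left general $(\epsilon,\delta)$ and non-i.i.d. beliefs open.

The square root has a simple cause. Suppose Alice votes in a referendum and the adversary knows all but $k$ of the other votes. The unknown votes move the tally by about $\sqrt k$, and this is all the cover Alice gets. A randomized rule can buy more cover by adding more noise.

A deterministic rule could try to imitate this by hashing the ballots to obtain its noise. But a vote *for* a candidate would then redraw the noise and could make that candidate lose. This violates monotonicity, which for two candidates is the same as strategyproofness. So the question is:

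<p align="center"><em>How private can a voting rule be if it must be deterministic and monotone?</em></p>

### 1.1 OUR CONTRIBUTIONS

The *leakage* of a rule is the least $\delta$ for which it is $(0,\delta,\Delta)$-DDP, where $\Delta$ is the set of possible beliefs. A two-candidate rule is *$t$-accurate* if it elects any candidate who has at least $n/2+t$ votes.

**Main Message 1: The best monotone rules are almost quadratically more private than the commonly-used ones.**

**Theorems 1 and 2 (Two Candidates, Informal).** *The optimal leakage of deterministic monotone rules is as in Table 1.*

| Adversary | Requirement | Majority | Best monotone rule |
|---|---|---|---|
| Independent beliefs, probabilities bounded below | neutral | $\Theta(1/\sqrt n)$ | $\Theta(\log n/n)$ |
| Knows all but $k$ votes | $t$-accurate, $\sqrt k\ll t\le ck/\log^2n$ | $\Theta(1/\sqrt k)$ | $(1+o(1))/(2t)$ |
| Knows all but $k$ votes | $n/4$-accurate | $\Theta(1/\sqrt k)$ | $\Omega(\log k/k)$ and $O(\log^2n/k)$ |

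*Table 1: Leakage for two candidates, with $k\le n/4$. In the middle row, randomized rules can do no better.*

**Main Message 2: A deterministic monotone rule can reproduce the Laplace mechanism, even when votes are correlated.**

**Theorem 3 (Any Fixed Number of Candidates, Informal).** *Suppose the adversary's belief has a polynomial-length description, and any prediction of the votes is very likely wrong on at least $r$ voters. Then scoring rules, Bucklin, maximin, Copeland, ranked pairs and Schulze have deterministic monotone versions, computed by polynomial-size circuits, with the $(\epsilon,\delta)$ guarantee of truncated Laplace noise of any scale up to $cr/\log^2n$, apart from an inverse-polynomial term in $\delta$.*

### 1.2 RELATED WORK

Privacy without added noise has been studied for sums, histograms and thresholds [Bhaskar et al., 2011; Bassily et al., 2013], for locally dependent data [Grining and Klonowski, 2016], and under partial knowledge [Desfontaines et al., 2019]. For counts, these works use the natural fluctuation of the count, which is of order $\sqrt k$ for $k$ independent unknown records. Li et al. [2023] and Hillebrand et al. [2026] study axioms and decisive margins for *randomized* private voting.

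Small leakage is closely related to small influences. The tribes function [Ben-Or and Linial, 1985] has influences $O(\log n/n)$ under the uniform distribution, matching the lower bound of Kahn, Kalai and Linial [1988] (KKL). However, it has leakage $1$ against an adversary who knows $O(n/\log n)$ suitable votes. The closest constructions to ours are the resilient functions of Ajtai and Linial [1993], Meka [2017], and Ivanov and Viola [2024], from which we borrow a depth-three structure. Their guarantees concern one output bit and one product distribution at a time. We need an approximate count with a prescribed error law under exponentially many distributions, which may be correlated and have little entropy.

We also use random monotone DNFs [Talagrand, 1996], amplification by random formulas [Valiant, 1984], the noise sensitivity of recursive majority [Mossel and O'Donnell, 2003], and the representation of extreme-value processes by random points [de Haan, 1984]. Taking a union bound over all succinct distributions is standard in deterministic extraction [Trevisan and Vadhan, 2000].

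### 1.3 DISCUSSIONS

**Conceptual contributions.** For two candidates, we show that the square-root rate is the price of combining monotonicity with anonymity. Our rules are not anonymous, but they can be made *equitable* [Bartholdi et al., 2021]: invariant under a transitive group of permutations of the voters. They are sampled once and then published. The adversary may choose its belief in $\Delta$ after seeing the rule.

**Technical contributions.** A counter that moves by $O(1)$ per vote fluctuates by only $O(\sqrt k)$ over $k$ independent votes. Our *monotone noise* technique builds a counter that moves in rare large jumps, and controls the law of its error.

**Generality of our setting.** The results are asymptotic, and the constants and circuit-size exponents are large. Our rules can overrule a narrow majority, which Proposition 1 shows is unavoidable. The lower bounds are for two candidates. The last row of Table 1 leaves a gap, which is one logarithmic factor when $k=n^{\Omega(1)}$.

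## 2 PRELIMINARIES

Let $\mathcal C$ be a set of $m$ candidates and $\mathcal U$ the set of linear orders over $\mathcal C$. Throughout, $m$ is fixed and $n$ is sufficiently large. A rule is a map $\mathbf M:\mathcal U^n\to\mathcal C$. It is *monotone* if raising the winner in one vote keeps it the winner, *neutral* if it commutes with renaming candidates, and *anonymous* if it is invariant under permuting voters. For $m=2$ we identify $\mathcal U$ and $\mathcal C$ with $\{0,1\}$. For $x\in\{0,1\}^n$, we write $|x|$ for its number of ones and $\bar x$ for its complement. Hamming distance is denoted by $\operatorname{dist}$.

A *question* is a nonempty proper subset $Q\subset\mathcal U$. For a profile $X$, let $X^Q=(\mathbf 1[X_i\in Q])_{i\le n}$. A question is *$a$-increasing* if raising candidate $a$ never takes a vote out of $Q$.

**Definition 1 (Tally rules).** A *tally rule* consists of a set $\mathcal Q$ of questions closed under complement and a Borel map $h$ from $\{y\in\mathbb R^{\mathcal Q}:y_Q+y_{Q^c}=n\text{ for all }Q\}$ to $\mathcal C$. It elects $h((|X^Q|)_{Q\in\mathcal Q})$. We call $h$ *monotone* if $h(y)=a$ implies $h(y')=a$ whenever $y'_Q\ge y_Q$ for all $a$-increasing $Q\in\mathcal Q$. Its *sensitivity* $D$ is the largest number of pairs $\{Q,Q^c\}\subseteq\mathcal Q$ on which two votes can differ.

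Positional scoring rules and Bucklin use the questions "is $a$ among the top $j$?" and their complements. Maximin, Copeland, ranked pairs and Schulze use "is $a$ above $b$?". With fixed tie-breaking, the usual monotonicity proofs for these rules apply unchanged to real tallies. Two-candidate majority has $D=1$.

**Definition 2 (Counters).** A *$t$-counter* is a nondecreasing function $\chi:\{0,1\}^n\to\mathbb R$ with $\chi(x)+\chi(\bar x)=n$ and $\big|\chi(x)-|x|\big|<t$ for every $x$. We write
$$\mathbf M_{h,\chi}(X)=h\big((\chi(X^Q))_{Q\in\mathcal Q}\big).$$

The rule $\mathbf M_{h,\chi}$ is deterministic, and it is monotone if $h$ is. It elects the original winner on every profile where changing each tally by less than $t$ cannot change that winner. The same counter is used for all questions, so it introduces no asymmetry among candidates. If $\chi$ is invariant under cyclic shifts, the rule is equitable.

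## 3 DISTRIBUTIONAL DIFFERENTIAL PRIVACY WITH GENERAL BELIEFS

A *belief* is a distribution on $\mathcal U^n$. Let $X^{i\leftarrow v}$ denote $X$ with vote $i$ replaced by $v$.

**Definition 3 (DDP).** A rule $\mathbf M$ is *$(\epsilon,\delta,\Delta)$-DDP* if for all $\pi\in\Delta$, $i\le n$, $v,v'\in\mathcal U$ and $S\subseteq\mathcal C$,
$$\Pr_{X\sim\pi}[\mathbf M(X^{i\leftarrow v})\in S]\le e^\epsilon\Pr_{X\sim\pi}[\mathbf M(X^{i\leftarrow v'})\in S]+\delta .$$

For i.i.d. beliefs this is the definition of Liu et al. For correlated beliefs, let $\Delta$ contain the conditional laws of the profile given the target's vote and the auxiliary information. Definition 3 then implies the simulation-based definition of Bassily et al.: the simulator fills in a fixed vote. The inequality is linear in $\pi$, so every guarantee extends to mixtures of beliefs in $\Delta$.

Two families will recur.

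- $\mathrm{Ind}_p$, for a constant $0<p\le1/m!$: the votes are independent, and each takes every value with probability at least $p$. Any fixed finite set of full-support i.i.d. beliefs lies in some $\mathrm{Ind}_p$.
- $\mathrm{Fix}_k$: some $k$ votes are independent and uniform, and the others are constants.

**Definition 4 (Uncertain beliefs).** A belief is *$(r,\kappa)$-uncertain* if $\Pr[\operatorname{dist}(X^Q,y)<r]\le\kappa$ for every question $Q$ and every guess $y\in\{0,1\}^n$. It is *cyclically* $(r,\kappa)$-uncertain if also $\Pr[\operatorname{dist}(X^Q,\sigma X^{Q'})<r]\le\kappa$ for all questions $Q,Q'$ and all cyclic shifts $\sigma\neq\mathrm{id}$, where $(\sigma x)_i=x_{\sigma(i)}$.

**Lemma 1.** *If the votes are independent and $k$ of them take every value with probability at least $p$, then the belief is cyclically $(pk/6,e^{-pk/24})$-uncertain.*

*Proof.* Each of the $k$ voters independently contradicts a fixed guess with probability at least $p$. For $\sigma\ne\mathrm{id}$, the graph with edges $\{i,\sigma(i)\}$ has no loops and maximum degree at most two. So it has an independent set $K'$ consisting of at least $k/3$ of these voters. Conditioning on the votes outside $K'$ fixes $(\sigma X^{Q'})_i$ for all $i\in K'$. In both cases the distance dominates $\mathrm{Bin}(\lceil k/3\rceil,p)$, and the Chernoff bound applies. ∎

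## 4 OPTIMAL PRIVACY OF VOTING RULES: TWO-CANDIDATE CASE

**Theorem 1 (Independent Beliefs).** *The least leakage against $\mathrm{Ind}_p$ of a deterministic, monotone, neutral two-candidate rule is $\Theta(\log n/n)$. This order is attained by an $O(n/\log n)$-accurate rule, which is equitable when $n$ is odd.*

Let $\delta^*(n,k,t)$ be the least leakage against $\mathrm{Fix}_k$ of a deterministic, monotone, $t$-accurate rule. Let
$$\mu_k=2^{-(k-1)}\binom{k-1}{\lfloor (k-1)/2\rfloor}=\Theta(1/\sqrt k).$$

**Theorem 2 (Known Votes).** *There is a constant $c>0$ such that the following hold for $1\le k,t\le n/4$.*

1. *If $t\le ck/\ln^2n$, then $\delta^*=\Theta(1/(t+\sqrt k))$. If also $t/\sqrt k\to\infty$, then $\delta^*=(1+o(1))/(2t)$.*
2. *If $t\ge ck/\ln^2n$, then $\Omega(\log k/k)\le\delta^*\le O(\log^2n/k)$.*
3. *Every deterministic, monotone, $t$-accurate rule that is anonymous has leakage exactly $\mu_k$.*
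4. *For each $k$ and all $n\ge n_0(k)$, we have $\delta^*=\mu_k$.*

By part 4, majority is exactly optimal when the adversary misses only a bounded number of votes. So the dependence on $n$ in part 2 cannot be removed entirely. We begin with a lower bound that applies to all rules.

**Proposition 1.** *Let $1\le k,t\le n/4$, $a>0$ and $b=\lceil t+a\rceil+1$. If a $t$-accurate rule, possibly randomized or non-monotone, is $(\epsilon,\delta,\mathrm{Fix}_k)$-DDP, then*
$$\delta\ge\big(1-2e^{\epsilon b-2a^2/k}\big)\,\delta_0(\epsilon,b),\qquad\text{where }\ \delta_0(\epsilon,t)=\frac{e^\epsilon-1}{2(e^{\epsilon t}-1)},\quad\delta_0(0,t)=\frac1{2t}.$$

*Proof.* Let the last $k$ votes be uniform. Set the first $j$ of the other votes to $1$ and the rest to $0$, and let $F_j$ be the probability that $1$ wins. Accuracy gives $F_0=0$ and $F_{n-k}=1$. Extend the sequence by these constants to all integers. By DDP,
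$$F_{j+1}\le e^\epsilon F_j+\delta,\qquad 1-F_j\le e^\epsilon(1-F_{j+1})+\delta .$$
For $j=\lfloor(n-k)/2\rfloor$, accuracy and Hoeffding's inequality bound both $F_{j-b}$ and $1-F_{j+b}$ by $e^{-2a^2/k}$. After $b$ iterations, both $F_j$ and $1-F_j$ are at most $e^{\epsilon b-2a^2/k}+\delta/(2\delta_0(\epsilon,b))$. One of them is at least $1/2$. ∎

*Proof of Theorems 1 and 2.* **Upper bounds.** Given a $t$-counter $\chi$, elect $1$ if $\chi(x)>n/2$ and $0$ if $\chi(x)<n/2$. Break ties by majority if $n$ is odd, and by the first vote otherwise. This rule is monotone, neutral and $t$-accurate. By Corollary 1 and the remark following the proof of Theorem 3, a shift-invariant $\chi$ can be chosen to give leakage at most $1/(2t)+20/n^2$. This holds against $\mathrm{Ind}_p$ if $t\le cn/\ln n$, and against $\mathrm{Fix}_k$ if $t\le ck/\ln^2n$.

The largest allowed $t$ gives the upper bounds in Theorem 1 and Theorem 2(2). The latter bound is trivial if $ck/\ln^2n<1$. For Theorem 2(1), use the better of this rule and majority.

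**Lower bounds.** For Theorem 2(1), apply Proposition 1 with $\epsilon=0$. Take $a=\sqrt k$ for the first claim and $a=t^{1/2}k^{1/4}$ for the second.

The KKL theorem says that a Boolean function of $k$ uniform bits with mean in $[1/3,2/3]$ has a coordinate that is pivotal with probability $\Omega(\log k/k)$. For a monotone rule, the probability that $i$ is pivotal equals $\Pr[\mathbf M(X^{i\leftarrow1})=1]-\Pr[\mathbf M(X^{i\leftarrow0})=1]$. A neutral rule has mean $1/2$ under the uniform belief, which proves Theorem 1. For Theorem 2(2), either the leakage exceeds $1/3$, or some $F_j$ above lies in $[1/3,2/3]$ and KKL applies to that restriction.

An anonymous monotone rule is a quota rule. Its pivot probabilities are point probabilities of $\mathrm{Bin}(k-1,1/2)$ or $\mathrm{Bin}(k,1/2)$, hence at most $\mu_k$. Since $k,t\le n/4$, the known votes can be set so that the central value of $\mathrm{Bin}(k-1,1/2)$ is pivotal. This proves part 3. Part 4 is proved in Appendix B. ∎

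## 5 OPTIMAL PRIVACY OF VOTING RULES: GENERAL CASE

**Theorem 3 (Monotone Laplace Mechanism).** *Fix $m$ and $p$. There is a constant $c>0$ with the following property. Let $h$ be a tally rule of sensitivity $D$, let $t\ge1$ and $0\le\epsilon\le1/D$, and put $T=\min(t,1/\epsilon)$. Suppose that $\Delta$ and an integer $N$ satisfy one of the following.*

- *(a) $N\ge n^2+\ln|\Delta|$, all beliefs in $\Delta$ are $(r,N^{-13})$-uncertain, and $T\le cr/\ln^2N$.*
- *(b) $\Delta=\mathrm{Ind}_p$, $N$ is a fixed power $n^2,n^3,\dots$, and $T\le cn/\ln N$.*

*Then there is a $t$-counter $\chi$ such that $\mathbf M_{h,\chi}$ has circuits of size $N^{O(1)}$ and is*
$$\big(D\epsilon,\ D\,\delta_0(\epsilon,t)+20/N,\ \Delta\big)\text{-DDP}.$$
*The counter can be taken invariant under cyclic shifts in case (b), and in case (a) if the beliefs are cyclically $(r,N^{-13})$-uncertain.*

The counter is sampled using only the numerical parameters, and it works with probability at least $1-e^{-N}$. In case (a), $\Delta$ may consist of *all* $(r,N^{-13})$-uncertain beliefs that have an $(N-n^2)$-bit description in some fixed language, such as Bayesian networks or sampling circuits.

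**Corollary 1.** *Every monotone tally rule has a deterministic, monotone, equitable version $\mathbf M_{h,\chi}$, with polynomial-size circuits and tally errors below $t$, whose leakage is at most $D/(2t)+20/n^2$. For a constant $c>0$, this holds against $\mathrm{Ind}_p$ if $1\le t\le cn/\ln n$, and against $\mathrm{Fix}_k$ if $1\le t\le ck/\ln^2n$.*

*Proof.* Take $\epsilon=0$. The first claim is case (b). For the second, $|\mathrm{Fix}_k|\le(m!+1)^n$, so we may take $N=2n^2$. Lemma 1 with $p=1/m!$ gives $r=\Omega(k)$, and it gives $\kappa\le N^{-13}$ because $k\ge\ln^2n/c$. ∎

Theorem 3 is also sharp for $\epsilon>0$. Consider two candidates and $\mathrm{Fix}_k$, with $k,t\le n/4$, $\epsilon t\le\ln n$ and $\sqrt{k\ln n}\ll T\le ck/\ln^2n$. Theorem 3 with $N=n^3$ and Proposition 1 with $a=\sqrt{k\ln n}$ show that the optimal $\delta$ is $(1+o(1))\delta_0(\epsilon,t)$.

### 5.1 OUR TOOL TO DESIGN PRIVATE RULES: MONOTONE NOISE

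Fix an integer $N\ge n^2$, and put $L=\ln N$ and $\gamma=N^{-10}$. A *source* is a random tuple $\mathbf x=(x_1,\dots,x_d)$ of points of $\{0,1\}^n$, with $d\le N$. A *test* is a source together with a measurable function $\varphi(\mathbf x,z)\in[0,1]$, where $z\in\mathbb R^d$.

We will take the minimum of many random monotone *caps*. A cap at level $u$ holds the count down to $u$ on a small downward-closed set of inputs. We want distant inputs to meet different caps, and we want no single cap to matter much for any source. The next definition lists what this requires.

Let $0<\lambda\le N$ be such that $\tau=2L/\lambda\le n$. For $u\in[-\tau,n+\tau]$, let $W_u=\{\ell\in\{0,\dots,n\}:|\ell-u|\le\tau\}$. We say that $x$ is *near* $u$ if $|x|\in W_u$.

**Definition 5 (Gates).** A *$\lambda$-gate system* for a set of sources gives, for each $u\in[-\tau,n+\tau]$, a random monotone function $C_u:\{0,1\}^n\to\{0,1\}$ with the following properties.

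- **(G1)** For $x$ near $u$, $\Pr[C_u(x)=0]=P_u(|x|)$ depends only on $|x|$. On $W_u$ we have $P_u(\ell+1)\ge e^{-\lambda/2}P_u(\ell)$ and $P_u(\ell)\ge P_*$, where $P_*=N^{-O(1)}$.
- **(G2)** Each source is *regular* with probability at least $1-1/N$. A tuple is regular if, for all $u$ and all $a\ne b$ with $x_a,x_b$ near $u$,
$$\Pr_{C_u}[C_u(x_a)=C_u(x_b)=0]\le\gamma\max\{P_u(|x_a|),P_u(|x_b|)\}.$$
- **(G3)** For each source, each $a$ and each $u$, with probability at least $1-e^{-N^2}$ over $C_u$,
$$\Pr_{\mathbf x}[x_a\text{ is near }u\text{ and }C_u(x_a)=0]\le\gamma .$$

**Lemma 2 (Monotone Noise).** *Consider at most $e^N$ tests whose sources have a $\lambda$-gate system. There is a nondecreasing $g:\{0,1\}^n\to\mathbb R$ such that every test satisfies*
$$\Big|\mathbb E\,\varphi\big(\mathbf x,(g(x_a)-|x_a|)_{a\le d}\big)-\mathbb E\,\varphi\big(\mathbf x,(Z_a)_{a\le d}\big)\Big|\le\frac4N,$$
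*where the $Z_a$ are independent of each other and of $\mathbf x$, and $\Pr[Z_a>z]=\exp(-e^{\lambda z})$.*

*Proof.* **Step 1: construction.** Let $J=\lceil N^{12}/P_*\rceil$ and
$$f(z)=\frac\lambda Je^{\lambda z}\exp(-e^{\lambda z}/J).$$
This is the density with survival function $\exp(-e^{\lambda z}/J)$, so the minimum of $J$ independent samples has the law of $Z_a$. Since $e^{\lambda\tau}=N^2$, on $[-\tau,\tau]$ we have $(\ln f)'\ge\lambda/2$ and $f\le N^3/J$. Moreover,
$$\int_{-\tau}^\tau f\le\omega:=N^2/J\le\gamma.$$

For $\ell\in W_u$, put
$$\theta_u(\ell)=\frac{(n+2\tau)f(u-\ell)}{P_u(\ell)}.$$
By (G1) and the bounds on $f$, this is nonincreasing in $\ell$ and at most $1$. So there is a random cutoff $\xi\in W_u\cup\{-1\}$ with $\Pr[\xi\ge\ell]=\theta_u(\ell)$ for all $\ell\in W_u$.

To sample a cap $V$, draw $u$ uniformly from $[-\tau,n+\tau]$, then draw $C_u$ and $\xi$ independently, and set
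$$V(x)=\begin{cases}u&\text{if }C_u(x)=0\text{ and }|x|\le\xi,\\ \infty&\text{otherwise.}\end{cases}$$
The first condition defines a downward-closed set, so $V$ is nondecreasing. For independent caps $V_1,\dots,V_J$, define the nondecreasing function
$$g(x)=\min\{|x|+\tau,\ V_1(x),\dots,V_J(x)\}.$$

Fix a test, and let $\Phi=\mathbb E_{\mathbf x}\,\varphi(\mathbf x,(g(x_a)-|x_a|)_a)$, a function of the caps.

**Step 2: the mean of $\Phi$.** Call $V$ *active* at $x$ if $V(x)\le|x|+\tau$. Equivalently, $x$ is near $u$, $C_u(x)=0$ and $|x|\le\xi$. The *offset* of $V$ at $x$ is $V(x)-|x|$ if $V$ is active, and $\infty$ otherwise. Then $g(x)-|x|$ is the minimum of $\tau$ and the $J$ offsets. By the choice of $\theta_u$, the offset at any fixed $x$ has density exactly $f$ on $[-\tau,\tau]$, with its remaining mass at $\infty$.

Fix a regular tuple and $a\ne b$. Given $u$ with both points near $u$, the probability that $V$ is active at both is at most
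$$\gamma\max_{j\in\{a,b\}}P_u(|x_j|)\min_{j\in\{a,b\}}\theta_u(|x_j|)\le\gamma\sum_{j\in\{a,b\}}P_u(|x_j|)\,\theta_u(|x_j|).$$
Averaging over $u$ bounds the unconditional probability by $2\gamma\omega$.

Compare the joint law of the $d$ offsets of one cap with the product of its marginals. Let $s$ be the sum, over both laws and all ordered pairs $a\neq b$, of the probability that offsets $a$ and $b$ are both finite. Then $s\le d^2(2\gamma\omega+\omega^2)\le3d^2\gamma\omega$.

On vectors with at least two finite entries, the laws differ by at most $s$ in $L^1$. Because their marginals agree, the same holds on vectors with exactly one finite entry. The masses at the all-$\infty$ vector therefore differ by at most $2s$. So the total variation distance is at most $2s$. Summed over the $J$ caps, it is at most $6d^2\gamma N^2\le6N^{-6}$.

Under the product law, generate the offsets from independent samples of $f$, replacing those outside $[-\tau,\tau]$ by $\infty$. Let $Z_a$ be the minimum of the $J$ samples for $x_a$. The minimum of $\tau$ and the offsets equals $Z_a$ unless $Z_a\notin[-\tau,\tau]$, which has probability at most $N^{-2}+e^{-N^2}$. Including irregular tuples, we obtain
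$$|\mathbb E\Phi-\mathbb E\varphi(\mathbf x,Z)|\le\frac1N+6N^{-6}+d(N^{-2}+e^{-N^2})\le\frac{2.5}N.\tag{1}$$

**Step 3: concentration.** Let $\alpha(V)=\Pr_{\mathbf x}[V\text{ is active at some }x_a]$. Replacing $V_j$ by the constant $\infty$ changes $\Phi$ by at most $\alpha(V_j)$, whatever the other caps are. Step 2 gives $\mathbb E\alpha(V)\le d\omega$, and (G3) gives $\Pr[\alpha(V)>d\gamma]\le de^{-N^2}$.

Let $V_j'=V_j$ if $\alpha(V_j)\le d\gamma$, and $V_j'\equiv\infty$ otherwise. Let $\Phi'$ be the value of $\Phi$ at these independent caps. Then $\Pr[\Phi'\ne\Phi]\le Jde^{-N^2}$.

Reveal the $V'_j$ in order. Given the earlier caps, the conditional mean of $\Phi'$ at $V_j'=V$ is within $\alpha(V)$ of its value at $V_j'\equiv\infty$. So the Doob martingale has increments bounded by $2d\gamma\le2N^{-9}$. Its conditional variances sum to at most
$$J\,\mathbb E[\alpha(V_1')^2]\le Jd^2\gamma\omega\le N^{-6}.$$
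The inequality of Freedman [1975] says that a martingale with increments bounded by $R$ and total conditional variance at most $v$ deviates by $y$ with probability at most $2\exp(-y^2/(2v+2Ry/3))$. Hence
$$\Pr[|\Phi'-\mathbb E\Phi'|>1/N]\le2e^{-N^4/4}.$$

Also $|\mathbb E\Phi'-\mathbb E\Phi|\le Jde^{-N^2}\le0.5/N$, since $J=N^{O(1)}$. Together with (1), this shows that the test fails with probability at most $2e^{-N^4/4}+Jde^{-N^2}$. By a union bound, all tests succeed with probability at least $1-e^{-N}$. ∎

The next two lemmas supply the gates. Both use formulas of size $N^{O(1)}$ whose distribution does not depend on the sources.

**Lemma 3 (Gates for Correlated Sources, proof in Appendix A.1).** *Let $1\le r\le n$. Suppose every source satisfies*
$$\Pr[\operatorname{dist}(x_a,y)<r]\le N^{-13}\quad\text{and}\quad\Pr[\operatorname{dist}(x_a,x_b)<r]\le N^{-13}$$
*for all $y$, all $a$ and all $b\ne a$. Then there is a $\lambda$-gate system with $\lambda=O(L^2/r)$.*

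**Lemma 4 (Gates for Independent Sources, proof in Appendix A.2).** *Fix $p$, and let $N$ be a fixed power of $n$. Suppose that in every source each $x_a$ has independent coordinates, all but at most one with mean in $[p,1-p]$. Suppose also that $\Pr[\operatorname{dist}(x_a,x_b)<pn/7]\le N^{-13}$ for $a\ne b$. Then there is a $\lambda$-gate system with $\lambda=O(L/n)$.*

### 5.2 FROM MONOTONE NOISE TO VOTING: PROOF OF THEOREM 3

**The sources.** Let $\Gamma$ be the group of cyclic shifts when shift invariance is claimed, and the trivial group otherwise.

In case (b), first replace $\Delta$ by a finite subset within total variation distance $1/N$ of every member. To do so, partition the vectors of vote probabilities by a grid of mesh $1/(nNm!)$, and keep one belief from each nonempty cell. This leaves $\exp(O(n\log n))$ beliefs.

For each $\pi\in\Delta$, $i$ and $v$, let $Y=X^{i\leftarrow v}$ with $X\sim\pi$. Form the source $(\sigma Y^Q)_{\sigma\in\Gamma,Q\in\mathcal Q}$, which has at most $n|\mathcal Q|\le N$ entries.

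Before vote $i$ is replaced, Definition 4 bounds the probability that an entry is close to a fixed point, or to an entry with a different shift. For entries with the same shift, $\operatorname{dist}(X^Q,X^{Q'})$ is $n$ if $Q'=Q^c$. Otherwise it is the distance from $X^{Q\triangle Q'}$ to the guess $0$, which Definition 4 also covers. Replacing vote $i$ changes each of these distances by at most $2$.

In case (a) we have $r\le n$, and $r\ge4$ because $T\ge1$. So Lemma 3 applies with $r/2$ in place of $r$. In case (b), Lemma 1 with $k=n$ shows that Lemma 4 applies. In either case, for small enough $c$, we obtain a $\lambda$-gate system with
$$2\lambda T\le1.\tag{2}$$

**Reshaping the noise.** Let $F$ be the distribution function of the truncated Laplace law [Geng et al., 2020], whose density is proportional to $e^{-\epsilon|z|}$ on $(-t,t)$. Let $F_0(y)=1/(1+e^{-2\lambda y})$ and $\psi=F^{-1}\circ F_0$. Then $\psi:\mathbb R\to(-t,t)$ is odd and increasing. We have
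$$F_0'\le2\lambda\min(F_0,1-F_0),\qquad\min(F,1-F)\le TF'\ \text{ on }(-t,t).$$
By (2), $\psi'\le2\lambda T\le1$.

**The counter.** For a nondecreasing $g$, define
$$G(x)=\min_{\sigma\in\Gamma}g(\sigma x),\qquad \eta(x)=\frac{(G(x)-|x|)-(G(\bar x)-|\bar x|)}2,\qquad\chi(x)=|x|+\psi(\eta(x)).$$
The function $|x|+\eta(x)=(n+G(x)-G(\bar x))/2$ is nondecreasing. So changing a $0$ to a $1$ lowers $\eta$ by at most $1$, and hence lowers $\psi(\eta)$ by at most $1$. Therefore $\chi$ is nondecreasing. It is also $\Gamma$-invariant, and $\eta(\bar x)=-\eta(x)$ gives $\chi(x)+\chi(\bar x)=n$. Thus $\chi$ is a $t$-counter.

**Privacy.** The winner $\mathbf M_{h,\chi}(Y)$ is a function of the source and of the errors $g(\sigma Y^Q)-|Y^Q|$. For each source and each $S\subseteq\mathcal C$, let $\varphi$ indicate that this function takes a value in $S$. There are at most $|\Delta|\,n\,m!\,2^m\le e^N$ such tests. Choose $g$ by Lemma 2.

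Consider the ideal experiment in which the errors are replaced by the independent variables $Z_a$. Each $e^{\lambda Z_a}$ is a standard exponential variable, and a minimum over $\Gamma$ only rescales it. Hence $e^{2\lambda\eta(Y^Q)}$ becomes a ratio of two i.i.d. exponentials, so $\eta(Y^Q)$ has distribution function $F_0$. It follows that $\chi(Y^Q)$ becomes $|Y^Q|$ plus truncated Laplace noise. These noises are independent of $Y$ and independent across pairs $\{Q,Q^c\}$.

Shifting the truncated Laplace density by $1$ changes it by a factor of at most $e^\epsilon$ on the common support. The mass outside the common support is $\delta_0(\epsilon,t)$. One vote affects at most $D$ pairs, so by basic composition [Dwork and Roth, 2014] the ideal experiment is $(D\epsilon,D\delta_0(\epsilon,t))$-DP.

Each real probability in Definition 3 is within $5/N$ of its ideal counterpart, including the grid error in case (b). Since $D\epsilon\le1$, this adds at most $5(1+e)/N\le20/N$ to $\delta$.

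**Circuit size.** The function $G$ takes at most $J+n+1$ values. A circuit of size $N^{O(1)}$ determines which one by evaluating all caps. The winner depends only on the constantly many quantities $|X^Q|$ and $G(X^Q)$, so it can be read from a table of size $N^{O(1)}$. ∎

**Remark.** The proof also covers the two-candidate tie-breaking of Section 4. Tests may depend on the source itself, and ties have probability zero in the ideal experiment.

## 6 SUMMARY AND FUTURE WORK

An adversary's uncertainty about $k$ votes hides an exact tally only on the scale $\sqrt k$. A suitable monotone count converts the same uncertainty into noise of scale up to $k/\log^2n$, with the privacy and accuracy of a randomized mechanism.

We have not closed the gap in Theorem 2(2). For $k=\Theta(n)$, a neutral monotone rule with leakage $o(\log^2n/n)$ would resist larger coalitions than the Ajtai–Linial function. Other directions are explicit counters with practical constants, lower bounds for more candidates, and repeated elections with the same voters.

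## Appendix A: Construction of the Gates

### A.1 Proof of Lemma 3

Put $w=\lceil48L\rceil$, $\Lambda=\lceil22L\rceil$ and $\lambda=\Lambda w/r$. Then $\lambda\le N$ and $\tau\le r/w\le n$. Fix $u\in[-\tau,n+\tau]$.

**Atoms.** Let $H\ge0$ be the least integer with $(3/2)^H\ge n/r$, and let $\beta=\frac n{8r}(2/3)^H\le1/8$. An *atom* $A$ is a complete tree of three-input majority gates of height $H$, with independent random leaves. Each leaf is

- a uniformly chosen input coordinate, with probability $\beta$;
- the constant $1$, with probability $1/2-\beta u/n$;
- the constant $0$ otherwise.

These are valid probabilities because $-n\le u\le2n$. Put $z_j=(3/2)^j\beta r/n$, so that $z_H=1/8$.

Encode values as $\pm1$, and let $a_j$ be the mean of a node at height $j$ on input $x$. Then
$$a_0=2\beta(|x|-u)/n,\qquad a_{j+1}=(3a_j-a_j^3)/2 .$$
The recursion map is odd, increasing and $3/2$-Lipschitz on $[-1,1]$. So $|a_j|\le2z_j/w$ for $x$ near $u$. The probability $\rho(\ell)=\Pr[A(x)=1]$ depends only on $\ell=|x|$, and on $W_u$ it satisfies
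$$|\rho(\ell)-\tfrac12|\le\frac1{8w},\qquad0\le\rho(\ell+1)-\rho(\ell)\le\frac1{8r}.\tag{3}$$

Now let $x,y$ be near $u$ with $\operatorname{dist}(x,y)\ge r$. Let $a_j,b_j$ be the respective means, and let $e_j$ be the probability that a node at height $j$ differs on $x$ and $y$. Then $e_0\ge z_0$. Expanding $\mathrm{Maj}(s_1,s_2,s_3)=(s_1+s_2+s_3-s_1s_2s_3)/2$ and using independence of the three subtrees gives
$$e_{j+1}=\tfrac32e_j\Big(1-e_j+\tfrac23e_j^2-\tfrac{a_j^2+b_j^2}2\Big)+\tfrac38(a_j-b_j)^2\ \ge\ \tfrac32e_j\big(1-e_j+\tfrac23e_j^2-z_j\big).$$
The last expression is increasing in $e_j$, since $1-2e+2e^2\ge1/2>z_j$ for all $e$. So if $e_j\ge z_j(1-4z_j)$, then
$$e_{j+1}\ge\tfrac32z_j(1-4z_j)(1-2z_j)\ge z_{j+1}(1-4z_{j+1}).$$
By induction $e_H\ge1/16$. Hence
$$\Pr[A(x)=A(y)=1]=\frac{\rho(|x|)+\rho(|y|)-e_H}2\le\frac12+\frac1{8w}-\frac1{32}.\tag{4}$$

**Gates.** A *term* $E$ is the AND of $w$ independent atoms. For $x,y$ near $u$ at distance at least $r$, (3) and (4) give
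$$\tfrac34\,2^{-w}\le\Pr[E(x)=1]\le\tfrac43\,2^{-w},\qquad\Pr[E(x)=E(y)=1]\le\tfrac43\,2^{-w}N^{-3}.\tag{5}$$
The first pair of bounds holds for every $x$ near $u$. Let $C_u$ be the OR of $B=2^w\Lambda$ independent terms. This is a monotone formula with $Bw3^H=N^{O(1)}$ leaves.

**(G1).** We have $P_u(\ell)=(1-\rho(\ell)^w)^B\ge e^{-2\Lambda}$. In the range given by (3), the derivative of $-\ln(1-\rho^w)$ is at most $\frac32\cdot w\cdot\frac83\,2^{-w}=4w2^{-w}$. Therefore
$$\ln P_u(\ell)-\ln P_u(\ell+1)\le\frac{B\cdot4w2^{-w}}{8r}=\frac\lambda2 .$$

**(G2).** Let $y,y_1,\dots,y_j$ be near $u$, with $0\le j\le N^2$ and $\operatorname{dist}(y,y_i)\ge r$ for all $i$. Condition on $C_u(y_1)=\dots=C_u(y_j)=0$. The terms remain independent. By (5), each equals $1$ at $y$ with conditional probability at least
$$\Pr[E(y)=1]-\sum_i\Pr[E(y)=E(y_i)=1]\ge2^{-w}\Big(\frac34-\frac4{3N}\Big)\ge2^{-w-1}.$$
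Thus
$$\Pr[C_u(y)=0\mid C_u(y_1)=\dots=C_u(y_j)=0]\le e^{-\Lambda/2}\le N^{-11}.\tag{6}$$
The case $j=1$ shows that a tuple is regular if its entries are pairwise at distance at least $r$. This fails with probability at most $d^2N^{-13}\le1/N$.

**(G3).** Let $\zeta(C_u)=\Pr_{\mathbf x}[x_a\text{ is near }u\text{ and }C_u(x_a)=0]$, and let $q=N^2$. Then $\mathbb E[\zeta^q]$ is the probability that $q$ independent copies of $x_a$ are all near $u$ and are all zeros of $C_u$.

Reveal the copies in order. Condition on the values of the earlier ones and on $C_u$ vanishing at them. The next copy is at distance less than $r$ from an earlier one with probability at most $qN^{-13}=N^{-11}$. Otherwise, if it is near $u$, (6) applies. Hence $\mathbb E[\zeta^q]\le(2N^{-11})^q$, and Markov's inequality gives
$$\Pr[\zeta>\gamma]\le(2/N)^q\le e^{-N^2}.\qquad∎$$

### A.2 Proof of Lemma 4

Put $w=\lceil140L/p\rceil$ and $\lambda=16w/(pn)$. Then $\tau\le pn/8$, and $w\le pn/8$ for large $n$.

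By Hoeffding's inequality, each entry of a source has $|x_a|>(1-p/2)n$ with probability $e^{-\Omega(n)}\le\gamma$. Call a tuple *typical* if no entry is this large and all pairwise distances are at least $pn/7$. A source is typical with probability at least $1-d\gamma-d^2N^{-13}\ge1-1/N$. We show that typical tuples are regular.

**Case $u+\tau\le(1-p/4)n$.** Let $C_u$ be the OR of a uniformly random set of $w$ distinct coordinates. For $\ell\in W_u$ we have $n-\ell\ge pn/4$. So
$$P_u(\ell)=\binom{n-\ell}w\Big/\binom nw\ge(p/8)^w=N^{-O(1)},\qquad\frac{P_u(\ell+1)}{P_u(\ell)}=1-\frac w{n-\ell}\ge e^{-\lambda/2}.$$
This is (G1).

Suppose $\operatorname{dist}(x,y)\ge pn/7$. After possibly exchanging $x$ and $y$, at least $pn/14$ coordinates are $0$ in $x$ and $1$ in $y$. Hence
$$\Pr[C_u(y)=0\mid C_u(x)=0]\le(1-p/14)^w\le\gamma,$$
which is the inequality in (G2). Finally, every realization of $C_u$ vanishes at $x_a$ with probability at most $(1-p)^{w-1}\le\gamma$. This is (G3).

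**Case $u+\tau>(1-p/4)n$.** Let $C_u\equiv0$, which satisfies (G1). Every $x$ near $u$ has $|x|>(1-p/2)n$. So the inequality in (G2) is vacuous for typical tuples, and (G3) follows from the Hoeffding bound above. ∎

## Appendix B: Proof of Theorem 2(4)

Cohen and Shinkar [2015] used Ramsey theory in a similar way to limit deterministic extraction. We use the product Ramsey theorem [Graham et al., 1990] in the following form. Fix $R$, let $A_0,B_0$ be sufficiently large finite sets, and two-color the pairs consisting of a subset of $A_0$ and a subset of $B_0$. Then there are $R$-element sets $A\subseteq A_0$ and $B\subseteq B_0$ on whose subsets the color depends only on the two sizes.

Majority has leakage $\mu_k$, so we need only the lower bound. Let $\mathbf M$ be monotone and $t$-accurate, and let $x$ be maximal subject to $\mathbf M(x)=0$. Since $t\le n/4$, the point $x$ has at least $n/4-1$ ones and at least $n/4$ zeros.

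Put $R=(k+1)^2$. For $n\ge n_0(k)$, there are a set $A$ of $R$ ones and a set $B$ of $R$ zeros such that flipping $i$ coordinates in $A$ and $j$ in $B$ gives a winner $\phi(i,j)$ depending only on $i$ and $j$. The function $\phi$ is nonincreasing in $i$ and nondecreasing in $j$. Let $s(i)$ be the least $j$ with $\phi(i,j)=1$, or $R+1$ if there is none. Then $s$ is nondecreasing, and $s(0)=1$ by maximality of $x$. There are three cases.

1. **Some $s(i)$ lies in $[k,R-k]$.** Flip $i$ coordinates of $A$, leave $k$ coordinates of $B$ unknown, and flip $s(i)-1-\lfloor(k-1)/2\rfloor$ other coordinates of $B$. Each unknown voter is pivotal with probability $\mu_k$.
2. **The function $s$ takes some value below $k$ at $k+1$ consecutive arguments.** With suitable known votes, a voter in $B$ is then pivotal whatever $k$ unknown voters in $A$ do. The leakage is $1$.
3. **Neither holds.** Then there is $1\le i\le k(k-1)$ with $s(i-1)<k$ and $s(i)>R-k$. So $\phi(i-1,j)=1$ and $\phi(i,j)=0$ for all $j\in[k,2k]$. With suitable known votes, a voter in $A$ is pivotal whatever $k$ unknown voters in $B$ do. The leakage is again $1$. ∎
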